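# A Trichotomy for No-Regret Learning in Markov Games with Structured Transitions and Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

No-regret learning against arbitrary opponents is statistically and computationally intractable in general Markov games, but it is possible when one player controls the state or when the players run independent chains. We determine where the boundary lies. A structure is a directed graph that records which variables drive each state factor and which factors each player's policy reads. We assume that every factor can be influenced by some player. The *memory* of the learner is the set of nodes that it can influence and from which a cycle can be reached. If the memory contains no opponent and has no incoming edge, $\widetilde{\mathcal O}(\sqrt K)$ regret over $K$ episodes is attainable in polynomial time. If it contains no opponent but has an incoming edge, $\widetilde{\mathcal O}(\sqrt K)$ regret is still attainable, but efficient no-regret learning would solve parity with noise. If it contains an opponent, the regret stays linear for a number of episodes exponential in the horizon. Both upper bounds are polynomial in the horizon and allow unknown transitions, hidden opponent policies and bandit rewards. The efficient class includes games in which learning with Markov policies is NP-hard. We solve them by mirror descent over locally consistent distributions on short windows of play.

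## 1 Introduction

No-regret learning gives an agent a guarantee that holds however the other agents behave. In matrix games, it is cheap to obtain. In Markov games (MGs), the opponents also change the dynamics, and the guarantee becomes much harder. Competing with the best Markov policy in hindsight is as hard as learning noisy parities (Abbasi-Yadkori et al., 2013; Bai et al., 2020). When the opponents' policies are hidden, it also takes exponentially many episodes (Tian et al., 2021; Liu et al., 2022).

Two exceptions are well known. In single-controller games, only one player moves the state. In games with independent chains, each player moves and reads only its own state (Qiu et al., 2021; Etesami, 2024). These results do not say what happens when one player may read the other's chain, when a player who moves the state cannot see it, or when the actions of a non-controller leave a short-lived trace. This leads to the following question:

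<p align="center"><em>Exactly which patterns of control and observation allow no-regret learning in Markov games, statistically and computationally?</em></p>

We answer this question for factored games with any number of players, provided that every factor can be influenced by some player. The answer depends on a single set of nodes, the learner's *memory*, which consists of the variables that the learner can influence and whose effects can persist indefinitely. An opponent inside the memory makes learning statistically hard. An opponent upstream of the memory makes it computationally hard, but not statistically hard. In every other case, learning is efficient. The criterion can be checked by graph search.

The classification needs two new algorithms. The first treats games with empty memory. Here the opponents may dictate everything that the learner sees, and each action may affect the rewards for several steps. Finding the best Markov policy is then NP-hard. We instead optimize over a polytope of distributions on windows of consecutive actions, in which adjacent windows must agree on their overlap. The polytope contains every Markov policy. Moreover, each of its points is realized exactly by a policy with short memory, whatever sequence the opponents present.

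The second algorithm treats games in which the opponents drive the learner's dynamics without reacting through them. Their inputs can then be replayed against every candidate policy. This allows importance weighting on short windows, whose variance does not grow exponentially with the horizon.

For the converse, we embed known parity constructions into every graph that violates the corresponding condition.

## 2 Related Work

The closest positive results concern particular structures. Guan et al. (2016) study single-controller games with known transitions. Qiu et al. (2021) obtain $\widetilde{\mathcal O}(\sqrt K)$ regret with unknown transitions for single-controller games and independent chains, when past policies are revealed. Their observation that a non-controller only needs to consider immediate rewards is the case $m=0$ of our window reduction. Etesami (2024) and Qin and Etesami (2023) treat independent chains with many players. A player who alone controls its state faces an adversarial Markov decision process (MDP), for which efficient algorithms are known (Jin et al., 2020; see Li and Tsuchiya, 2026, for sharper rates). All of these structures belong to our efficient class.

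For unrestricted games, the computational lower bounds are due to Abbasi-Yadkori et al. (2013) and Bai et al. (2020). The statistical ones are due to Tian et al. (2021) and Liu et al. (2022). Our hard instances adapt the parity and hidden-sequence ideas of these works, and our contribution on this side is to identify the graphs into which they embed. Foster et al. (2023) prove hardness for independent learning, and Farina et al. (2026) show that computing stationary coarse correlated equilibria is hard even with a single controller.

General upper bounds require additional information or pay a large price. Exponential weights succeeds when the adversary's kernels or policies are revealed (Abbasi-Yadkori et al., 2013; Liu et al., 2022). Without this information, known bounds are exponential in the horizon (Wang et al., 2026) or linear in the total corruption of the transitions (Jin et al., 2023). Erez et al. (2023) obtain sublinear regret when all players run a prescribed algorithm. Our upper bounds allow arbitrary hidden opponents who change the dynamics in every episode.

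Graphical criteria have been used for exact planning in influence diagrams (Lauritzen and Nilsson, 2001) and for learning in fixed stochastic environments (Altabaa and Yang, 2024). We know of no earlier classification for adversarial regret.

Our algorithms borrow implicit exploration from Neu (2015), upper occupancy bounds from Jin et al. (2020), and the replay of exogenous inputs from work such as Sinclair et al. (2023). Competing with a hard class through locally consistent distributions goes back to Hazan et al. (2012) and Christiano (2014). In those works each round needs only one local sample, whereas we must realize all overlapping windows along a single trajectory.

## 3 Background and Preliminaries

### 3.1 Notations and Setups

A *structure* is a directed graph $G$ on $n$ nodes. Each node is either a *factor* of the state or a *player*. Factors may have self-loops, and every edge has a factor as at least one endpoint. We write $\mathrm{pa}(v)$ for the parents of $v$, and we regard every node as reachable from itself. Player 1 is the learner, and the other players are opponents. We assume that every factor is reachable from some player. Only Theorem 5.2 uses this assumption.

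A game on $G$ has a horizon $H$, an alphabet $[q]$ with $q\ge2$, fixed initial values for the factors, and kernels $P_h^v$. Let $x_h^v\in[q]$ be the value of node $v$ at step $h$. Each step proceeds as follows.

1. The players choose their actions $x_h^i$ simultaneously.
2. The learner receives a reward $r_h(x_h)\in[0,1]$, which may depend on all nodes.
3. Each factor $v$ independently draws $x_{h+1}^v\sim P_h^v(\cdot\mid x_h^{\mathrm{pa}(v)})$.

A *local policy* of player $i$ draws $x_h^i$ from a distribution that depends only on $h$ and $x_h^{\mathrm{pa}(i)}$. Let $\Pi$ be the set of local policies of the learner, and let $\Pi_0\subset\Pi$ be the deterministic ones. If every factor is a parent of Player 1, then $\Pi$ consists of all Markov policies.

**Protocol.** For each episode $k\in[K]$, an adversary fixes in advance the rewards $r^k$ and a local policy for each opponent. The learner knows $G,q,H,K$. It does not know the kernels or the adversary's choices. It sees the factors, all past actions and its realized rewards, and it may act on everything it has seen.

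**Regret.** Let $V^k(\pi)$ be the expected return of $\pi$ against the opponents of episode $k$, and let $R^k$ be the learner's realized return. We define
$$\mathrm{Regret}(K):=\max_{\pi\in\Pi}\sum_{k=1}^K V^k(\pi)-\sum_{k=1}^K R^k .$$
We call $G$ *learnable* if some algorithm guarantees $\mathbb E[\mathrm{Regret}(K)]\le (qH)^C K^{1-\alpha}$ for all games on $G$ and all adversaries, where $C,\alpha>0$ depend only on $G$. We call it *efficiently learnable* if the algorithm also runs in time $\mathrm{poly}(q,H,K)$. As is customary for mirror descent, we treat explicit convex programs of polynomial size as solved exactly.

### 3.2 Three Types of Structures

Let $\mathcal D$ be the set of nodes reachable from Player 1. The *memory* of the learner is
$$\mathcal M:=\{v\in\mathcal D:\text{ a directed cycle is reachable from } v\}.$$

**Definition 3.1.** The structure $G$ is

- *reactive* if $\mathcal M$ contains an opponent;
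- *driven* if it is not reactive and some edge enters $\mathcal M$ from outside;
- *closed* otherwise, which includes the case $\mathcal M=\emptyset$.

The table gives examples. The factors $s,s^1,s^2$ have self-loops.

| Game | Type |
|---|---|
| Both players read $s$, and only one of them moves it | closed |
| Both players move $s$, and only Player 1 reads it | driven |
| Both players move and read $s$ | reactive |
| Each player $i$ moves and reads only $s^i$ | closed |
| Independent chains, and Player 1 also reads $s^2$ | driven |
| Independent chains, and Player 2 also reads $s^1$ | reactive |
| Everyone reads $s$ and Player 2 moves it. A factor $u$ has Player 1 as its only parent and is read by Player 3, who moves nothing | closed |
| The previous game, when Player 1 also reads $u$ | driven |

The computational lower bound uses the standard hardness of learning parity with noise.

**Assumption 3.2.** Let $\theta$ be uniform in $\{0,1\}^J$. A noisy parity sample is $(u,\langle u,\theta\rangle\oplus\zeta)$, where $u$ is uniform in $\{0,1\}^J$ and $\zeta\sim\mathrm{Bernoulli}(1/8)$. No randomized $\mathrm{poly}(J)$-time algorithm distinguishes independent noisy parity samples from uniform ones with advantage $1/4$ for all large $J$.

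**Theorem 3.3 (Trichotomy).** *A structure is learnable if and only if it is not reactive. Under Assumption 3.2, it is efficiently learnable if and only if it is closed. In both positive cases, the regret is $\mathrm{poly}(q,H)\cdot\widetilde{\mathcal O}(\sqrt K)$.*

This follows from Theorems 4.1, 4.2 and 5.1–5.3 with $\delta=1/(2K)$.

**Core, inputs and windows.** We call $\mathcal N:=\mathcal M\cup\{1\}$ the *core*. The *inputs* $\mathcal X$ are the parents of core nodes that lie outside the core. The *transient* set $\mathcal T:=\mathcal D\setminus\mathcal N$ contains no cycle. Let $m$ be the largest number of factors on a directed path inside $\mathcal T$, with $m=0$ if there is no such path. Put
$$y_h:=x_h^{\mathcal N},\qquad e_h:=x_h^{\mathcal X},\qquad I_h:=\{\max(1,h-m),\dots,h\},\qquad w_h:=y_{I_h}.$$
We call $w_h$ the *window* at step $h$. The loss at step $h$ of episode $k$ is $c_h^k:=1-r_h^k(x_h^k)$. For a confidence level $\delta\in(0,1)$, define
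$$S:=q^{|\mathcal N|+|\mathcal X|},\qquad B:=S^{m+1},\qquad \iota:=HS\log q+\log\frac{8HBK}{\delta},\qquad \gamma:=\sqrt{\iota/K}.$$
The pair $(w_h,e_{I_h})$ takes at most $B$ values, and $|\Pi_0|\le q^{HS}$. These quantities depend on the graph only through $|\mathcal N|$, $|\mathcal X|$ and $m$.

## 4 MG with Closed Structure

A closed structure has either an empty memory or a core without inputs. We treat the two cases separately.

**Algorithm for Empty Memory.** Here the core is Player 1 alone. Thus $y_h$ is the learner's action, which we write as $a_h$, and $e_h$ is what its policy reads. The learner cannot affect $e_h$, but the loss may depend on its last $m+1$ actions.

Let $I_h^-:=I_h\setminus\{h\}$, and note that $I_h^-\subseteq I_{h-1}$. Consider families $p=\{p_h(\cdot\mid e_{I_h})\}$ that specify a distribution over $a_{I_h}$ for each $h$ and each value of $e_{I_h}$. Let $\mathcal K$ be the set of families that satisfy
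$$\sum_{a_h}p_h\big(a_{I_h}\mid e_{I_h}\big)=\sum_{a_{I_{h-1}\setminus I_h^-}}p_{h-1}\big(a_{I_{h-1}}\mid e_{I_{h-1}}\big) \tag{1}$$
for all $h\ge2$, all $a_{I_h^-}$ and all $e_{I_{h-1}\cup I_h}$. This is a polytope with at most $HB$ variables and $\mathcal O(HSB)$ constraints. It contains the uniform family. For each $\pi\in\Pi_0$, it also contains
$$p_h^\pi(a_{I_h}\mid e_{I_h}):=\prod_{t\in I_h}\mathbb 1\{a_t=\pi_t(e_t)\}.$$

To *execute* a strictly positive $p\in\mathcal K$, the learner draws $a_h$ with probability proportional to $p_h(a_{I_h^-},a_h\mid e_{I_h})$, where $a_{I_h^-}$ are the actions already played. Lemma A.3 shows that every window then has exactly the law prescribed by $p$. The expected loss is therefore linear in $p$, although $p$ need not come from any mixture of local policies.

For nonnegative vectors, let $\mathrm{KL}(u\|p):=\sum_i\big(u_i\log(u_i/p_i)-u_i+p_i\big)$.

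> **Algorithm 1: Mirror Descent over Consistent Windows**
>
> Let $p^1$ be the uniform family. For $k=1,\dots,K$:
>
> 1. Execute $p^k$, and observe $e_h^k$, $w_h^k$ and $c_h^k$ for all $h$.
> 2. Set
> $$\hat c^k_h(w\mid e):=\frac{c_h^k\,\mathbb 1\{(w,e)=(w_h^k,e^k_{I_h})\}}{p_h^k(w\mid e)+\gamma}.$$
> 3. Set $p^{k+1}:=\arg\min_{p\in\mathcal K}\ \gamma\langle p,\hat c^k\rangle+\mathrm{KL}(p\|p^k)$.

**Algorithm for Nonempty Memory.** Now $1\in\mathcal M$ and $\mathcal X=\emptyset$, so the core evolves by fixed kernels under the learner's actions. We define a *window MDP* whose state at step $h$ is $w_h$ with the learner's current action removed. On this MDP, we run the algorithm UOB-REPS of Jin et al. (2020) with the observed losses $c_h^k$.

### 4.1 Theoretical Results

**Theorem 4.1.** *If $\mathcal M=\emptyset$, then Algorithm 1 runs in time $\mathrm{poly}(B,H,K)$. With probability at least $1-\delta$, it satisfies*
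$$\mathrm{Regret}(K)\le 6HB\sqrt{K\iota}.$$

**Theorem 4.2.** *If $G$ is closed and $\mathcal M\ne\emptyset$, then UOB-REPS on the window MDP runs in time $\mathrm{poly}(B,H,K)$. With probability at least $1-\delta$, it satisfies*
$$\mathrm{Regret}(K)\le \mathcal O\big(H^2B\sqrt{qK\iota}\big)+\mathrm{poly}(H,B,\iota).$$

Algorithm 1 plays policies outside $\Pi$, and this cannot be avoided. Call a learner *proper* if it begins each episode by writing down a possibly random $\pi^k\in\Pi$, which it then follows.

**Proposition 4.3.** *Consider the closed structure $2\to s\to1\to u$ with $H=3$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no proper learner with running time $\mathrm{poly}(q,K)$ has expected regret at most $\mathrm{poly}(q)K^{1-\alpha}$ for a constant $\alpha>0$.*

## 5 MG with Driven or Reactive Structure

In a driven structure, the opponents may change the learner's dynamics in every episode. However, the learner's actions do not affect the input sequence $e^k$. After the episode, we can therefore ask how any other policy would have fared on the same inputs.

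**Algorithm for Driven Structures.** Let $P_h(\cdot\mid y,e)$ be the joint law of the core factors at step $h+1$, given $(y_h,e_h)=(y,e)$. Let $N_h^k(y,e)$ count the visits to $(y,e)$ at step $h$ before episode $k$. Let $\hat P_h^k$ be the empirical kernel, chosen arbitrarily on unvisited rows. Define
$$\beta_h^k(y,e):=\min\Big\{2,\sqrt{2\iota/\max\{N_h^k(y,e),1\}}\Big\}.$$
The confidence set $\mathcal P^k$ consists of all kernels $\tilde P$ with $\|\tilde P_h(\cdot\mid y,e)-\hat P_h^k(\cdot\mid y,e)\|_1\le\beta_h^k(y,e)$ for every $h<H$ and every $(y,e)$.

Let $d_h^{k,\pi,\tilde P}(w)$ be the probability that $w_h=w$ when the core follows $\pi$ and $\tilde P$, with the inputs held fixed at $e^k$. Write $\underline d_h^{k,\pi}(w)$ and $\overline d_h^{k,\pi}(w)$ for its minimum and maximum over $\tilde P\in\mathcal P^k$. The loss estimate below has the minimum in its numerator and the maximum in its denominator, which makes it optimistic for every policy.

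> **Algorithm 2: Exponential Weights with Replayed Inputs**
>
> Let $\rho^1$ be uniform on $\Pi_0$. For $k=1,\dots,K$:
>
> 1. Draw $\pi^k\sim\rho^k$, play it, and observe $e_h^k$, $w_h^k$ and $c_h^k$ for all $h$.
> 2. Set $\overline U_h^k:=\sum_\pi\rho^k(\pi)\,\overline d_h^{k,\pi}$ and
> $$\hat L^k(\pi):=\sum_{h=1}^H\frac{\underline d_h^{k,\pi}(w_h^k)\,c_h^k}{\overline U_h^k(w_h^k)+\gamma}.$$
> 3. Set $\rho^{k+1}(\pi)\propto\rho^k(\pi)\exp\big(-\gamma\hat L^k(\pi)/H\big)$.

### 5.1 Theoretical Results

**Theorem 5.1.** *If $G$ is not reactive, then with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathrm{Regret}(K)\le16H^2B\sqrt{SK\iota}.$$

Algorithm 2 maintains exponentially many weights. The next result rules out an efficient substitute.

**Theorem 5.2.** *Under Assumption 3.2, a structure that is not closed is not efficiently learnable. This holds for $q=16$, known deterministic kernels and a fixed known reward, even if the opponents' policies are revealed after each episode.*

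For reactive structures, unlimited computation does not help.

**Theorem 5.3.** *Let $G$ be reactive, let $q=16$, and let $H\ge4n$. There is a game on $G$ with known deterministic kernels and a fixed known reward such that, for every learner and every $K$, some adversary forces*
$$\mathbb E[\mathrm{Regret}(K)]\ge\tfrac14\min\big\{K,\,2^{\lfloor H/n\rfloor-4}\big\}.$$

In particular, independence of the transitions does not by itself make a game learnable. Starting from two independent chains, one observation edge produces computational hardness, and the opposite edge produces statistical hardness.

## 6 Theoretical Analysis

For each node outside the core, each step and each configuration of its parents, draw that node's value independently before episode $k$ begins. Let $\omega^k$ be the resulting table. Playing the episode by consulting $\omega^k$ does not change its law. Let $\mathcal F^k$ be generated by the first $k-1$ episodes together with $\omega^1,\dots,\omega^k$.

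By Lemma A.1, the table $\omega^k$ determines the inputs $e^k$. It also determines functions $\ell_h^k$ with values in $[0,1]$ such that the loss at step $h$ is $\ell_h^k(w_h)$, however the learner plays. Define
$$C^k:=\sum_h c_h^k,\qquad L^k(\pi):=\sum_{h,w}d_h^{k,\pi,P}(w)\,\ell_h^k(w),\qquad Q_h^k(w):=\Pr(w_h^k=w\mid\mathcal F^k).$$
By Lemma A.2, with probability at least $1-\delta/8$,
$$\mathrm{Regret}(K)\le\max_{\pi\in\Pi_0}\sum_k\big(C^k-L^k(\pi)\big)+H\sqrt{K\iota}. \tag{2}$$

For the upper bounds we may assume $K\ge\iota$, since otherwise $\mathrm{Regret}(K)\le HK\le H\sqrt{K\iota}$. Put $z_h^k:=c_h^k/(Q_h^k(w_h^k)+\gamma)$ and $Z:=\sum_{k,h}z_h^k$. Apply Lemma B.1 for each $h$, once with weight $1$ and once with weight $d_h^{k,\pi,P}$ for each $\pi\in\Pi_0$. Except with probability $H(|\Pi_0|+1)e^{-\iota}\le\delta/4$, this gives
$$\gamma Z\le\gamma KHB+H\iota\le2HB\sqrt{K\iota}, \tag{3}$$
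$$\sum_{k,h}d_h^{k,\pi,P}(w_h^k)\,z_h^k\le\sum_kL^k(\pi)+H\sqrt{K\iota}\qquad\text{for all }\pi\in\Pi_0. \tag{4}$$

### 6.1 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Fix $\pi\in\Pi_0$. We split the sum in (2) into three terms:
$$\sum_k\big(C^k-L^k(\pi)\big)=\underbrace{\sum_k\big(C^k-\langle p^k,\hat c^k\rangle\big)}_{\mathrm{Err(I.1)}}+\underbrace{\sum_k\langle p^k-p^\pi,\hat c^k\rangle}_{\mathrm{Err(I.2)}}+\underbrace{\sum_k\big(\langle p^\pi,\hat c^k\rangle-L^k(\pi)\big)}_{\mathrm{Err(I.3)}}.$$

Given $\mathcal F^k$, the input sequence is fixed, so Lemma A.3 yields $Q_h^k=p_h^k(\cdot\mid e^k_{I_h})$. Hence the entry of $\hat c_h^k$ at the realized pair equals $z_h^k$, and all other entries vanish. Since $c_h^k-Q_h^k(w_h^k)z_h^k=\gamma z_h^k$, we get $\mathrm{Err(I.1)}=\gamma Z$.

A point of $\mathcal K$ consists of at most $HB$ distributions, each on at most $B$ outcomes. Thus $\mathrm{KL}(p^\pi\|p^1)\le HB\log B\le HB\iota$. We also have $Q_h^k(w_h^k)(z_h^k)^2\le z_h^k$. Lemma B.2 therefore gives
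$$\mathrm{Err(I.2)}\le HB\iota/\gamma+\gamma Z/2 .$$

Finally, $p_h^\pi(\cdot\mid e^k_{I_h})=d_h^{k,\pi,P}$, so (4) gives $\mathrm{Err(I.3)}\le H\sqrt{K\iota}$.

By (3), the three terms sum to at most $5HB\sqrt{K\iota}$, and (2) proves the regret bound. Each episode requires one convex program of size $\mathrm{poly}(B,H)$. ∎

*Proof of Theorem 4.2.* The core has no inputs, and all of its nodes other than Player 1 are factors. The window MDP therefore has a fixed transition kernel, a fixed initial state, $q$ actions and at most $B$ states per step. A state–action pair of this MDP is a window. Since $\mathrm{pa}(1)\subseteq\mathcal N$, every $\pi\in\Pi_0$ is a Markov policy of the MDP.

Condition on all the tables $\omega^1,\dots,\omega^K$. They are independent of the transition noise in the core and of the learner's coins. The learner thus faces an MDP with the fixed loss sequence $\ell^1,\dots,\ell^K$ and bandit feedback.

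Apply Lemma B.3 with failure probability $\delta/2$. It compares the expected losses of the played policies with $\min_{\pi\in\Pi_0}\sum_kL^k(\pi)$. By the Azuma–Hoeffding inequality, replacing these expected losses by $C^k$ costs at most $H\sqrt{K\iota}$, except with probability $e^{-\iota}$. The claim follows from (2). ∎

### 6.2 Proof of Theorem 5.1

*Proof.* Let $\underline U_h^k:=\sum_\pi\rho^k(\pi)\underline d_h^{k,\pi}$, and define
$$g^k:=\min\Big\{1,\ 2\,\mathbb E\Big[\sum_{h<H}\beta_h^k(y_h^k,e_h^k)\,\Big|\,\mathcal F^k\Big]\Big\}.$$
By Lemma A.4, with probability at least $1-\delta/4$, we have for all $k$ and $h$
$$P\in\mathcal P^k,\qquad \overline U_h^k-\underline U_h^k\le g^k,\qquad \sum_kg^k\le9H\sqrt{SK\iota}. \tag{5}$$
Lemma B.1 with weight $g^k$ shows that, except with probability $\delta/8$,
$$\sum_{k,h}g^kz_h^k\le HB\sum_kg^k+H\sqrt{K\iota}. \tag{6}$$
We work on the event where (2)–(6) hold, which has probability at least $1-\delta$.

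The draw of $\pi^k$ is independent of $\omega^k$, so $Q_h^k=\sum_\pi\rho^k(\pi)d_h^{k,\pi,P}\le\overline U_h^k$. Consequently,
$$\tilde z_h^k:=\frac{c_h^k}{\overline U_h^k(w_h^k)+\gamma}\le z_h^k .$$
For $\pi\in\Pi_0$, write
$$\sum_k\big(C^k-L^k(\pi)\big)=\underbrace{\sum_k\big(C^k-\langle\rho^k,\hat L^k\rangle\big)}_{\mathrm{Err(II.1)}}+\underbrace{\sum_k\big(\langle\rho^k,\hat L^k\rangle-\hat L^k(\pi)\big)}_{\mathrm{Err(II.2)}}+\underbrace{\sum_k\big(\hat L^k(\pi)-L^k(\pi)\big)}_{\mathrm{Err(II.3)}}.$$

For the first term, (5) and (6) give
$$\mathrm{Err(II.1)}=\sum_{k,h}\big(\overline U_h^k(w_h^k)-\underline U_h^k(w_h^k)+\gamma\big)\tilde z_h^k\le\gamma Z+9H^2B\sqrt{SK\iota}+H\sqrt{K\iota}.$$

For the second term, the Cauchy–Schwarz inequality and $\underline d\le1$ imply
$$\sum_{\pi'}\rho^k(\pi')\hat L^k(\pi')^2\le H\sum_h\underline U_h^k(w_h^k)(\tilde z_h^k)^2\le H\sum_hz_h^k .$$
Apply Lemma B.2 on the simplex with step size $\gamma/H$. Since $\log|\Pi_0|\le\iota$, we obtain $\mathrm{Err(II.2)}\le H\sqrt{K\iota}+\gamma Z/2$.

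For the third term, $\underline d_h^{k,\pi}\le d_h^{k,\pi,P}$ and (4) give $\mathrm{Err(II.3)}\le H\sqrt{K\iota}$.

By (3), the total is at most $15H^2B\sqrt{SK\iota}$. Combining this with (2) completes the proof. ∎

### 6.3 Proofs of Theorems 5.2 and 5.3

We first describe a construction shared by both proofs.

**Choice of the cycle.** If $G$ is reactive, let $b$ be an opponent in $\mathcal M$, and let $\mathcal C$ be a simple cycle reachable from $b$.

If $G$ is driven, take an edge $v'\to v$ with $v\in\mathcal M$ and $v'\notin\mathcal M$, and let $\mathcal C$ be a simple cycle reachable from $v$. Since $v'$ reaches a cycle, it cannot lie in $\mathcal D$. It is reachable from some player, which must therefore be an opponent. Call this opponent $b$.

In both cases, Player 1 and $b$ can reach $\mathcal C$. Every cycle contains a factor, so we may fix a factor $f$ on $\mathcal C$. Let $\tau\in[n]$ be the number of factors on $\mathcal C$, and set
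$$J:=\lfloor H/n\rfloor-2,\qquad t_i:=H-(J-i)\tau\quad\text{for } i\in[J].$$
Then $t_J=H$ and $t_1\ge3n$.

**Relays.** Each node stores four bits, called *key*, *data*, *sum* and *label*. Initial bits and unspecified bits are zero. To *relay* a bit along a simple path means that every node after the first copies that bit from its predecessor. A factor does this through its kernel and an opponent through its policy. If Player 1 lies on the path, copying is part of the comparison policy $\pi^\theta$ defined below. The actual learner is unconstrained.

Suppose that a path starts at a player and contains $\lambda$ factors. A bit written at step $t$ then arrives at step $t+\lambda$. We call $\lambda\le n$ the delay of the path.

The sum bit is relayed around $\mathcal C$ starting from $f$. The factor $f$ also copies this bit from its predecessor. When it forms its value for step $t_i$, it adds an *increment* modulo 2. If all nodes follow these rules, the sum bit returns to $f$ every $\tau$ steps, and at step $H$ it equals the parity of the $J$ increments.

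The reward is zero before step $H$. At step $H$, it is one if the sum bit of $f$ equals the label bit of $b$, and zero otherwise. The sum bit is determined before the label is seen. Thus, if the label is a fresh uniform bit, every learner and every policy has expected return $1/2$.

*Proof of Theorem 5.2.* Relay the key along a simple path from 1 to $f$, with delay $\lambda_1$. Relay the data along a simple path from $b$ to $f$, with delay $\lambda_2$. Let the increment be the product of the key and data bits that arrive at $f$.

Given $(u,\sigma)\in\{0,1\}^J\times\{0,1\}$, opponent $b$ writes the data bit $u_i$ at step $t_i-\lambda_2$ and the label $\sigma$ at step $H$. The policy $\pi^\theta\in\Pi_0$ writes the key $\theta_i$ at step $t_i-\lambda_1$ and performs its relay duties. Its return is $\mathbb 1\{\langle u,\theta\rangle=\sigma\}$.

Suppose that $G$ is efficiently learnable. Given $J$, take $H=n(J+2)$, and choose $K=\mathrm{poly}(J)$ so that the expected regret is at most $K/8$. Given $K$ samples, simulate one episode for each, and output the learner's return in a uniformly random episode. The simulation runs in polynomial time and does not use $\theta$. It can also reveal the kernels, the reward and all past opponent policies to the learner.

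For noisy parity samples, $\pi^\theta$ has expected average return $7/8$, so the output is one with probability at least $3/4$. For uniform samples, it is one with probability $1/2$. This contradicts Assumption 3.2. ∎

*Proof of Theorem 5.3.* Now $b$ is reachable from Player 1. Relay the key along a simple path from 1 to $b$, with delay $\lambda_1$. Relay the data along a simple path from $b$ to $f$, with delay $\lambda_2$. Let the increment be the data bit that arrives at $f$.

Draw $\theta$ uniformly from $\{0,1\}^J$, and put $K_0:=\min\{K,2^{J-2}\}$. In every episode, draw fresh independent uniform functions $\varphi_1,\dots,\varphi_J:\{0,1\}\to\{0,1\}$. At step $t_i-\lambda_2$, opponent $b$ reads the arriving key $\kappa_i$ and writes the data bit $\varphi_i(\kappa_i)$. Its label at step $H$ is $\bigoplus_i\varphi_i(\theta_i)$ in the first $K_0$ episodes and a fresh uniform bit afterwards. Every realization of these choices is a deterministic local policy.

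The policy $\pi^\theta$ writes $\theta_i$ at step $t_i-\lambda_2-\lambda_1$ and performs its relay duties. Its return is one in each of the first $K_0$ episodes.

Now consider an arbitrary learner. The key $\kappa_i$ is determined before $\varphi_i$ is used, so each bit $\varphi_i(\kappa_i)$ is fresh and uniform. The entries $\varphi_i(1-\kappa_i)$ are independent of the trajectory up to the moment when the label is written. If $\kappa\ne\theta$, at least one of them enters the label, which is then also a fresh uniform bit.

We can therefore couple the interaction with a null interaction in which all labels are fresh and uniform. The two agree until the first episode with $\kappa=\theta$. In the null interaction, the keys are independent of $\theta$. Such an episode thus occurs among the first $K_0$ with probability at most $K_02^{-J}\le1/4$.

It follows that the learner's expected return over these episodes is at most $K_0/2+K_0/4$. In each later episode, both the learner and $\pi^\theta$ have expected return $1/2$. Hence $\mathbb E[\mathrm{Regret}(K)]\ge K_0/4$, and some fixed realization of the adversary's choices attains this bound. ∎

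## 7 Conclusion and Discussion

We classified factored Markov games by the difficulty of no-regret learning against arbitrary opponents. The difficulty is determined by whether an opponent lies inside the learner's memory, upstream of it, or in neither position. The statistical classification is unconditional, and the computational one assumes the hardness of learning parity with noise.

The classification is worst-case over the kernels on a given graph, so particular games on a hard graph may be easy. We have not optimized the polynomial factors. Finally, the computational lower bound excludes factors that no player can influence. The statistical results cover such factors, but we do not know the exact computational boundary when they feed both the learner's memory and a chain that an opponent affects.

## Appendix A. Proofs for Sections 4 and 5

**Lemma A.1.** *The table $\omega^k$ determines $e^k$. It also determines functions $\ell_h^k$ with values in $[0,1]$ such that, under any behavior of the learner, the loss at step $h$ equals $\ell_h^k(w_h)$. If $G$ is not reactive, then conditionally on $\omega^k$ the core factors evolve according to $P$ with inputs $e^k$.*

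*Proof.* A node outside $\mathcal D$ has no parent in $\mathcal D$. Its entire trajectory is therefore determined by $\omega^k$.

We next check that every input lies outside $\mathcal D$. If $\mathcal M\ne\emptyset$, then $1\in\mathcal M$. In this case every parent of a core node reaches a cycle, so it belongs to $\mathcal M$ whenever it belongs to $\mathcal D$. If $\mathcal M=\emptyset$, a parent of Player 1 in $\mathcal D$ would create a cycle through Player 1, which is impossible. This proves the first claim.

For $v\in\mathcal T$, let $m(v)\le m$ be the largest number of factors on a path inside $\mathcal T$ that ends at $v$. We show, in a topological order of $\mathcal T$, that $x_h^v$ is determined by $\omega^k$ and the values $y_t$ with $\max\{1,h-m(v)\}\le t\le h$. There are two cases.

- If $v$ is a player, it reads its parents at step $h$. Each parent $v'\in\mathcal T$ has $m(v')\le m(v)$.
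- If $v$ is a factor, its initial value is fixed, and for $h\ge2$ it reads its parents at step $h-1$. Here $m(v)\ge1$, and each parent $v'\in\mathcal T$ has $m(v')\le m(v)-1$.

In both cases, all other parents lie in the core or outside $\mathcal D$, which completes the induction. Thus $x_h$ is a function of $(\omega^k,w_h)$, and so is the loss.

Finally, if $G$ is not reactive, every core node other than Player 1 is a factor. The transition noise of these factors is independent of $\omega^k$. ∎

**Lemma A.2.** *If $G$ is not reactive, then (2) holds with probability at least $1-\delta/8$.*

*Proof.* A local policy is a mixture of deterministic ones, obtained by drawing its action in advance for each step and observation. The maximum in the regret is therefore attained in $\Pi_0$.

For fixed $\pi\in\Pi_0$, the variables $L^k(\pi)\in[0,H]$ are independent, and by Lemma A.1 they have means $H-V^k(\pi)$. Hoeffding's inequality gives
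$$\sum_kL^k(\pi)\le\sum_k\big(H-V^k(\pi)\big)+H\sqrt{K\iota}$$
except with probability $e^{-\iota}$. Take a union bound over $\Pi_0$, and use $C^k=H-R^k$. ∎

**Lemma A.3.** *Suppose that a strictly positive $p\in\mathcal K$ is executed on a fixed input sequence $e$. Then $a_{I_h}$ has law $p_h(\cdot\mid e_{I_h})$ for every $h$.*

*Proof.* The claim holds for $h=1$ by definition. Suppose that it holds for $h-1$. The law of $a_{I_h^-}$ is then the right side of (1), and hence also the left side. The left side is exactly the normalizing constant used to draw $a_h$. Multiplying it by the conditional probability of $a_h$ gives $p_h(a_{I_h}\mid e_{I_h})$. ∎

**Lemma A.4.** *The statements in (5) hold with probability at least $1-\delta/4$.*

*Proof.* The successive samples from any one row of $P$ can be realized as an i.i.d. sequence. After $j$ samples, apply Hoeffding's inequality to each of the at most $2^S$ subsets of outcomes. The empirical row then has $\ell_1$ error at most $\sqrt{2\iota/j}$, except with probability $2^Se^{-\iota}$. Unvisited rows have radius 2 because $\iota\ge2$. A union bound over at most $HS$ rows and $K$ values of $j$ shows that $P\in\mathcal P^k$ for all $k$, except with probability $\delta/8$.

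On this event, each row of any $\tilde P\in\mathcal P^k$ is within total variation distance $\beta_h^k(y,e)$ of the true row. Run $\pi$ on the inputs $e^k$ under both kernels, and couple the two runs maximally for as long as they agree. The probability that they ever separate is at most $\mathbb E^{\pi,P}\sum_{h<H}\beta_h^k(y_h,e_h^k)$. Thus $\overline d_h^{k,\pi}(w)-\underline d_h^{k,\pi}(w)$ is at most twice this quantity, and it is also at most one. Averaging over $\rho^k$ gives $\overline U_h^k-\underline U_h^k\le g^k$.

For the last statement, use $\sum_{j=0}^{N-1}\max\{j,1\}^{-1/2}\le2\sqrt N$ and the Cauchy–Schwarz inequality to get
$$\sum_k\sum_{h<H}\beta_h^k(y_h^k,e_h^k)\le2H\sqrt{2SK\iota}.$$
The inner sum lies in $[0,2H]$. By the Azuma–Hoeffding inequality, replacing it by its conditional expectation adds at most $H\sqrt{2K\iota}$ in total, except with probability $e^{-\iota}\le\delta/8$. Therefore
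$$\sum_kg^k\le6\sqrt2\,H\sqrt{SK\iota}\le9H\sqrt{SK\iota}. \qquad ∎$$

*Proof of Proposition 4.3.* Given $A\in\{\pm1\}^{q\times q}$, it is NP-hard to compute $\mathrm{OPT}:=\max_{\xi,\psi\in\{\pm1\}^q}\xi^\top A\psi$ (Roth and Viswanathan, 2008).

Let $s$ and $u$ copy the previous actions of Players 2 and 1, respectively. In each episode, draw $(i,j)$ uniformly from $[q]^2$. Player 2 plays $i$, then $j$, and then an action $\sigma$ with $(-1)^\sigma=A_{ij}$. The only reward is at step 3. It equals one if $x_3^u+x_3^1+x_3^2$ is even, and zero otherwise.

For $\pi\in\Pi$, let $\xi_i$ be the mean of $(-1)^a$ under $\pi_2(\cdot\mid i)$, and let $\psi_j$ be its mean under $\pi_3(\cdot\mid j)$. Averaged over $(i,j)$, the value of $\pi$ is
$$\frac12+\frac{\xi^\top A\psi}{2q^2}.$$
By bilinearity, the best local policy has $\xi^\top A\psi=\mathrm{OPT}$.

Choose $K=\mathrm{poly}(q)$ so that the expected regret is at most $K/(8q^2)$. The policy $\pi^k$ is independent of the pair drawn in episode $k$. Hence the policy of a uniformly random episode satisfies $\mathbb E[\mathrm{OPT}-\xi^\top A\psi]\le1/4$. By Markov's inequality, $\lceil\xi^\top A\psi\rceil=\mathrm{OPT}$ with probability at least $3/4$. This would put NP inside BPP. ∎

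## Appendix B. Other Supporting Lemmas

The first lemma is a version of the implicit exploration bound of Neu (2015).

**Lemma B.1.** *Fix $h$, and let $\mu^k(w)\in[0,1]$ be $\mathcal F^k$-measurable weights. With probability at least $1-e^{-\iota}$,*
$$\sum_k\mu^k(w_h^k)\,z_h^k\le\sum_k\sum_w\mu^k(w)\,\ell_h^k(w)+\iota/\gamma .$$

*Proof.* Put $t:=\gamma\mu^k(w_h^k)c_h^k/Q_h^k(w_h^k)$. Since $\mu^k(w_h^k)c_h^k\le1$,
$$\gamma\mu^k(w_h^k)z_h^k\le\frac t{1+t}\le\log(1+t).$$
Moreover,
$$\mathbb E[1+t\mid\mathcal F^k]\le1+\gamma\sum_w\mu^k(w)\ell_h^k(w)\le\exp\Big(\gamma\sum_w\mu^k(w)\ell_h^k(w)\Big).$$
By the tower rule, the exponential of $\gamma$ times the difference between the two sums in the lemma has expectation at most one. Markov's inequality finishes the proof. ∎

The second lemma is the standard bound for entropic mirror descent.

**Lemma B.2.** *Let $\mathcal K$ be a compact convex set of nonnegative vectors, and let $p^1\in\mathcal K$ be strictly positive. For vectors $c^k\ge0$, set $p^{k+1}:=\arg\min_{p\in\mathcal K}\eta\langle p,c^k\rangle+\mathrm{KL}(p\|p^k)$. Then all iterates are strictly positive, and every $u\in\mathcal K$ satisfies*
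$$\sum_k\langle p^k-u,c^k\rangle\le\frac{\mathrm{KL}(u\|p^1)}{\eta}+\frac\eta2\sum_k\sum_ip_i^k(c_i^k)^2 .$$

*Proof.* At a point with a zero coordinate, the derivative of the objective toward $p^k$ is $-\infty$. The minimizer is therefore strictly positive. Its optimality condition gives
$$\eta\langle p^{k+1}-u,c^k\rangle\le\mathrm{KL}(u\|p^k)-\mathrm{KL}(u\|p^{k+1})-\mathrm{KL}(p^{k+1}\|p^k).$$
Maximizing over all nonnegative vectors in place of $p^{k+1}$ shows that
$$\eta\langle p^k-p^{k+1},c^k\rangle-\mathrm{KL}(p^{k+1}\|p^k)\le\sum_ip_i^k\big(e^{-\eta c_i^k}-1+\eta c_i^k\big)\le\frac{\eta^2}2\sum_ip_i^k(c_i^k)^2 .$$
Add the two inequalities, sum over $k$, and divide by $\eta$. ∎

**Lemma B.3 (Jin et al., 2020).** *Consider a layered MDP with $H$ steps, $X$ states in total, $A$ actions, a fixed initial state and an unknown fixed kernel. Let the losses be an arbitrary fixed sequence of functions with values in $[0,1]$, observed with bandit feedback. The algorithm UOB-REPS runs in polynomial time. With probability at least $1-\delta$, the sum of the expected losses of its $K$ policies exceeds that of the best fixed Markov policy by at most*
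$$\mathcal O\Big(HX\sqrt{AK\log(KXA/\delta)}\Big)+\mathrm{poly}\big(H,X,A,\log(K/\delta)\big).$$
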